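# A Symmetric FBF Method with Long Reflections for Solving Weak Minty Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The symmetric forward–backward–forward (FBF) method of Gibali and Shehu finds a zero of $A+B$, where $B$ is maximal monotone and $A$ is monotone and $L$-Lipschitz continuous. We show that, with a longer reflection step and two more difference quotients in the step-size rule, monotonicity of $A$ can be replaced by the weak Minty condition with any parameter $\rho<1/L$. The method has no inner loop or line search and needs neither $L$ nor $\rho$. Its best residual tends to zero, and its iterates converge weakly if $A+B$ is $\rho$-cohypomonotone. When $L$ and $\rho$ are known, residual $\varepsilon$ is reached in $O((1-\rho L)^{-2}\varepsilon^{-2})$ iterations. Examples show that the range $\rho L<1$ cannot be enlarged for methods of this type, and that a constant reflection factor must have order at least $(1-\rho L)^{-1}$. For the original method on monotone problems, we also find the exact threshold for the relaxation parameters.

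**Keywords:** forward–backward–forward splitting; reflected step; weak Minty condition; cohypomonotone operator; weak convergence; Hilbert spaces

## 1. Introduction

This paper is about self-adaptive splitting for inclusions that need not be monotone, such as those arising from nonconvex–nonconcave saddle point problems. Let $H$ be a real Hilbert space, let $B:H\to2^H$ be maximal monotone and let $A:H\to H$ be $L$-Lipschitz continuous. We look for $x\in H$ with

$$0\in Fx,\qquad F:=A+B. \tag{1}$$

Write $J^B_\lambda=(I+\lambda B)^{-1}$. From a point $w_n$, the FBF step of Tseng [1] computes

$$y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\qquad u_n=y_n-\lambda_n(Ay_n-Aw_n). \tag{2}$$

We follow it by a relaxation and an extrapolation:

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n,\qquad w_{n+1}=x_{n+1}+\theta_n(x_{n+1}-x_n). \tag{3}$$

The symmetric FBF method of Gibali and Shehu [2] is the case $\theta_n\equiv1$, with $\mu\in(0,1)$ and

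$$\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\}, \tag{4}$$

where the quotient is $+\infty$ if $Aw_n=Ay_n$. Their main theorem gives weak convergence when $A$ is monotone, (1) is solvable, and $\{\alpha_n\}$ is positive and nondecreasing with supremum below $1/2$. Related inertial schemes appear in [3,4], and recent adaptive rules for monotone problems in [5,6]. Le et al. [7] allow nonmonotone summands but keep the sum monotone.

Diakonikolas et al. [8] introduced the weak Minty condition, which measures the failure of monotonicity by a parameter $\rho\ge0$ (Definition 1). Pethick et al. [9] and Böhm [10] reached $\rho L<1/2$ with extragradient and optimistic methods. This is the limit for the extragradient method with any two constant step sizes [11]. Fan et al. [12] approached $\rho L=1-1/e$ by taking many exploration steps per iteration.

Alacaoglu et al. [13] obtained the range $\rho L<1$ by approximating the resolvent of $F$ in an inner loop. Their complexity has order $(1-\rho L)^{-3}\varepsilon^{-2}$ times a logarithm. Pethick et al. [14] removed the logarithmic dependence on $\varepsilon$ by stopping the inner loop adaptively. The range $\rho L<1$ is therefore not new in itself. However, the methods known to us that attain it use inner loops and require $L$.

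We prove the following.

1. One step (2) per iteration suffices for the whole range $\rho L<1$, with self-adaptive step sizes and without knowledge of $L$ or $\rho$. Weak convergence extends from monotone to $\rho$-cohypomonotone inclusions (Theorem 1).
2. With known constants, the complexity is $O((1-\rho L)^{-2}\varepsilon^{-2})$. If $F+\ell I$ is monotone, small constant step sizes extend the range to $\rho\ell<1$ (Theorem 2).
3. The bound $\rho L<1$ is sharp for methods built from linear combinations of operator values. For fixed $\mu$, so is the order $(1-\rho L)^{-1}$ of our constant reflection factor (Theorem 3).
4. For the unmodified method of [2] with monotone $A$, any positive sequence with $\sum\alpha_n=\infty$ and $\sup\alpha_n<\alpha_*(\mu)$ is admissible. The threshold $\alpha_*(\mu)>1/2$ is explicit and cannot be increased (Theorem 4).

### Dynamical Systems and Nonmonotone Inclusions

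The following picture motivates our parameters and is not used in the proofs. Let $T_\lambda$ be the map $w_n\mapsto u_n$ in (2) with step size $\lambda$. For $\kappa>0$, consider

$$(1+\kappa)\dot w=T_\lambda w-w-\kappa(w-x),\qquad (1+\theta)\dot x=w-x .$$

A unit Euler step in $w$, followed by one in $x$, gives (3) with $\alpha=1/((1+\kappa)(1+\theta))$. For large $\theta$, the variable $x$ moves slowly, while $w$ follows the resolvent of $(I-T_\lambda)/\kappa$ at $x$. The scheme thus imitates the relaxed proximal point method, which tolerates cohypomonotonicity [15].

Moving averages also serve as anchors in the golden ratio algorithm [16] and in smoothed gradient descent–ascent [17]. Here we take $\kappa=\lambda L+\lambda^2L^2$, which makes the update of $w$ nonexpansive for fixed $x$.

Section 2 collects the tools, Section 3 contains the algorithms and their analysis, and Section 4 concludes.

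## 2. Preliminaries

Throughout, $A$, $B$ and $F$ are as in (1).

**Definition 1.** Let $\rho\ge0$.

- (a) $S_\rho$ is the set of $p\in F^{-1}(0)$ such that $\langle f,y-p\rangle\ge-\rho\|f\|^2$ whenever $f\in Fy$. The *weak Minty condition* is $S_\rho\ne\emptyset$.
- (b) $F$ is *$\rho$-cohypomonotone* if $\langle f-f',y-y'\rangle\ge-\rho\|f-f'\|^2$ whenever $f\in Fy$ and $f'\in Fy'$.
- (c) $F$ is *demiclosed at zero* if $f_n\in Fy_n$, $f_n\to0$ and $y_n\rightharpoonup y$ imply $0\in Fy$.

**Lemma 1** ([18], Lemma 5.31). *If nonnegative sequences satisfy $\Gamma_{n+1}\le(1+\varepsilon_n)\Gamma_n-D_n$ and $\sum\varepsilon_n<\infty$, then $\{\Gamma_n\}$ converges and $\sum D_n<\infty$.*

**Lemma 2** (Opial [19]). *Let $S\subset H$ be nonempty. If $\{\|x_n-p\|\}$ converges for every $p\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

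**Lemma 3.** *Let $a_n\in(0,1]$ and $\omega_n\ge0$ satisfy $\sum a_n=\infty$ and $\sum a_n\omega_n^2<\infty$. Suppose that $\|x_{n+1}-x_n\|\le Ca_n\omega_n$. Then there are indices $j(n)\ge n$ with $\omega_{j(n)}\to0$ and $x_{j(n)}-x_n\to0$.*

**Proof.** Put $R_n=\sum_{i\ge n}a_i\omega_i^2$. Choose $m\ge n$ with $1\le\sum_{i=n}^ma_i\le2$, and let $j(n)$ minimize $\omega_i$ over $n\le i\le m$. Then $\omega_{j(n)}^2\le R_n\to0$. The Cauchy–Schwarz inequality gives $\|x_{j(n)}-x_n\|\le C\sqrt{2R_n}$. $\square$

**Lemma 4.** *Let $F+\ell I$ be monotone for some $\ell\ge0$, as is always the case for $\ell=L$. If $F$ is $\rho$-cohypomonotone and $\rho\ell<1$, then $S_\rho=F^{-1}(0)$ and $F$ is demiclosed at zero.*

**Proof.** The first assertion follows from the definitions. For small $\lambda>0$, the map $y\mapsto J^B_\lambda(x-\lambda(A+\ell I)y)$ is a contraction for every $x$. Thus $I+\lambda(F+\ell I)$ is onto, and $F+\ell I$ is maximal monotone by Minty's theorem [18].

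Choose $\eta>\rho$ with $\eta\ell<1$. Then $I+\eta F=(1-\eta\ell)I+\eta(F+\ell I)$ is onto. Given sequences as in Definition 1(c), write $y=y'+\eta f'$ with $f'\in Fy'$. Passing to the limit in
$$\langle f'-f_n,y'-y_n\rangle\ge-\rho\|f'-f_n\|^2$$
gives $\eta\|f'\|^2\le\rho\|f'\|^2$. Hence $f'=0$ and $y=y'$. $\square$

**Lemma 5.** *Let $m,R\ge0$, and let $w,y,g,g'\in H$ satisfy*
$$\langle w-y-g,y\rangle\ge0,\qquad\|w\|\le R,\qquad\|g\|\le mR,\qquad\|g'\|\le m\|y\|.$$
*Then $\|y+g-g'\|\le(1+m+m^2)R$. In particular, $T_\lambda$ is $(1+\lambda L+\lambda^2L^2)$-Lipschitz continuous.*

**Proof.** We have
$$\|y+g\|^2\le\|g\|^2+2\langle w,y\rangle-\|y\|^2\le(1+m^2)R^2-(\|y\|-R)^2 .$$
By the Cauchy–Schwarz inequality in $\mathbb R^2$, it follows that $\|y+g\|+m(\|y\|-R)\le(1+m^2)R$. This proves the first claim.

For the second, consider two steps (2) with the same $\lambda$. Let $w,y,g,g'$ be the differences of the respective values of $w_n$, $y_n$, $\lambda Aw_n$, $\lambda Ay_n$. Since $B$ is monotone, the hypotheses hold with $R=\|w\|$ and $m=\lambda L$. $\square$

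## 3. Our Results

We state the self-adaptive method first.

> **Algorithm 1** FBF algorithm with long reflections
>
> 1: Choose $\mu\in(0,1)$, $\lambda_1>0$, $\theta_n\ge1$ and $x_1,w_1\in H$. Put $\kappa=\mu+\mu^2$ and $n=1$.
>
> 2: Compute $y_n$ and $u_n$ by (2).
>
> 3: Compute $x_{n+1}$ and $w_{n+1}$ by (3), with
> $$\alpha_n=\frac1{(1+\kappa)(1+\theta_n)}. \tag{5}$$
>
> 4: Put $\lambda_{n+1}=\min\{\lambda_n,\mu/L_n\}$, where
> $$L_n=\max\left\{\frac{\|Aw_n-Ay_n\|}{\|w_n-y_n\|},\frac{\|Aw_n-Aw_{n-1}\|}{\|w_n-w_{n-1}\|},\frac{\|Ay_n-Ay_{n-1}\|}{\|y_n-y_{n-1}\|}\right\}.$$
> Here $0/0=0$ and $\mu/0=+\infty$. For $n=1$, use only the first quotient.
>
> 5: Increase $n$ by one and return to 2.

**Assumption 1.**

- (a) $S_\rho\neq\emptyset$ and $\delta:=1-\rho L>0$.
- (b) $\lambda_1\ge\mu/L$.
- (c) $\{\theta_n\}$ is nondecreasing, $\sum1/\theta_n=\infty$, and $\theta_n\ge100/(\kappa^2\delta)$ for all large $n$.

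**Remark 1.**

1. As in [2], an iteration uses one resolvent of $B$ and two values of $A$.
2. Conditions (b) and (c) can be met without knowing $L$ or $\rho$. Take $\lambda_1=\mu\|x-x'\|/\|Ax-Ax'\|$ for any two points with $Ax\ne Ax'$, and take $\theta_n=1+\log n$. If $\rho=0$, any $\lambda_1>0$ works, because $L$ may be enlarged.

For any sequences satisfying (2) and (3), we write

$$d_n=w_n-y_n,\quad e_n=\lambda_n(Aw_n-Ay_n),\quad r_n=w_n-u_n=d_n-e_n,\quad f_n=r_n/\lambda_n,$$
$$s_n=w_n-x_n,\qquad b_n=w_{n+1}-w_n,\qquad h_n=w_{n+1}-x_n=s_n+b_n .$$

By the definition of the resolvent, $f_n\in Fy_n$. Hence $\|f_n\|$ is a computable upper bound for $\operatorname{dist}(0,Fy_n)$. Also,

$$2\langle r_n,d_n\rangle=\|r_n\|^2+\|d_n\|^2-\|e_n\|^2. \tag{6}$$

Suppose that $\|e_n\|\le m\|d_n\|$ with $m<1$. Then $\|d_n\|^2-\|e_n\|^2\ge\frac{1-m}{1+m}(\|d_n\|+\|e_n\|)^2$. Consequently, for $p\in S_\rho$,

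$$\|d_n\|\le\frac{\|r_n\|}{1-m},\qquad\langle r_n,w_n-p\rangle\ge-\Big(\frac\rho{\lambda_n}-\frac1{1+m}\Big)\|r_n\|^2. \tag{7}$$

Put $K=1+\kappa$. The analysis uses the operators through the three inequalities of the next lemma.

**Lemma 6.** *Let Assumption 1 hold and let $p\in S_\rho$. There are $\varepsilon_n\ge0$ with $\sum\varepsilon_n<\infty$ such that Algorithm 1 satisfies, for all large $n$,*

$$\langle r_n,w_n-p\rangle\ge-\frac{1-\delta}{\kappa}\|r_n\|^2, \tag{8}$$
$$\langle r_n,w_n-p\rangle\ge-\sqrt{1-\delta}\,\|r_n\|\|w_n-p\|, \tag{9}$$
$$\|u_{n+1}-u_n\|\le K\|b_n\|+\varepsilon_n(\|b_n\|+\|r_n\|). \tag{10}$$

**Proof.** The step sizes are nonincreasing and at least $\mu/L$, so $\sum(\lambda_n/\lambda_{n+1}-1)<\infty$. Put $\mu_n=\lambda_nL_n$. Since $\mu_n\le\mu\lambda_n/\lambda_{n+1}$, we have $\sum\max\{\mu_n-\mu,0\}<\infty$. For large $n$, therefore, (7) applies with $m=\mu_n\le(1+\mu)/2$.

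Let $k_n=\rho/\lambda_n-1/(1+\mu_n)$. As $\kappa>\mu$,
$$\limsup_nk_n\le\frac{\rho L}\mu-\frac1{1+\mu}=\frac1\kappa-\frac\delta\mu<\frac{1-\delta}\kappa .$$
This proves (8).

Next put $m_n=\lambda_nL\ge\mu_n$. Since $T_{\lambda_n}p=p$, Lemma 5 gives
$$\langle r_n,w_n-p\rangle\ge-m_n(1+m_n)\|w_n-p\|^2 .$$
Moreover,
$$k_nm_n(1+m_n)\le\rho L(1+m_n)-m_n\le1-\delta .$$
If $\langle r_n,w_n-p\rangle<0$, multiplying the two bounds on its absolute value yields (9). Otherwise (9) is trivial.

Finally, let $t=1-\lambda_{n+1}/\lambda_n$ and set
$$w=b_n+td_n,\qquad y=y_{n+1}-y_n,$$
$$g=\lambda_{n+1}(Aw_{n+1}-Aw_n),\qquad g'=\lambda_{n+1}(Ay_{n+1}-Ay_n).$$
Because $d_i/\lambda_i-Aw_i\in By_i$, monotonicity of $B$ gives $\langle w-y-g,y\rangle\ge0$. Also, $u_{n+1}-u_n=y+g-g'-te_n$. Lemma 5 with $R=\|b_n\|+t\|d_n\|$ now shows that
$$\|u_{n+1}-u_n\|\le(1+\mu_{n+1}+\mu_{n+1}^2)(\|b_n\|+t\|d_n\|)+t\|e_n\| .$$
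For large $n$ we have $\|e_n\|\le\|d_n\|\le2\|r_n\|/(1-\mu)$. Both $1-\lambda_{n+1}/\lambda_n$ and $\max\{\mu_{n+1}-\mu,0\}$ are summable, so (10) follows. $\square$

We now build a Lyapunov function. For $\kappa\in(0,2]$ and $\delta\in(0,1]$, let

$$c=\frac{2+\kappa}\kappa,\qquad c'=c-\frac{2\delta}\kappa,\qquad G=\frac{cK^2}\kappa,\qquad M=cK+c'\kappa .$$

Note that $0<M\le(2+\kappa)(1+2\kappa)/\kappa\le20/\kappa$. Define

$$\Gamma_n(a)=\kappa\|x_n-p\|^2+a\|w_n-p\|^2+(1-a)G\|b_{n-1}\|^2-aM\|s_n\|^2,$$
$$a_n=\frac1{1+\theta_n},\qquad\Gamma_n=\Gamma_n(a_n),\qquad\omega_n^2=\|b_n\|^2+\kappa^2\|h_n\|^2 .$$

As a quadratic form, $\Gamma_n$ is indefinite. The angle condition (9) will make it nonnegative along the iteration.

**Lemma 7.** *Let $\kappa\in(0,2]$ and $\delta\in(0,1]$, and let (3) and (5) hold with $\{\theta_n\}$ nondecreasing. Suppose that, for all large $n$, $\theta_n\ge100/(\kappa^2\delta)$ and (8)–(10) hold, where $\sum\varepsilon_n<\infty$. Then there are summable $\varepsilon_n'\ge0$ such that, for all large $n$,*

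$$\Gamma_n\ge\frac\kappa2\|x_n-p\|^2,\qquad\Gamma_{n+1}\le(1+\varepsilon_n')\Gamma_n-\frac{\delta a_n}\kappa\,\omega_n^2. \tag{11}$$

*If $\theta_n$ is constant, $w_1=x_1$, and the hypotheses hold for all $n\ge1$ with $\varepsilon_n=0$, then (11) holds for all $n\ge1$ with $\varepsilon_n'=0$ and $b_0:=b_1$.*

**Proof.** Relations (3) and (5) give

$$u_n=x_n+Kh_n,\quad x_{n+1}=x_n+a_nh_n,\quad s_{n+1}=(1-a_n)h_n,\quad r_n=-b_n-\kappa h_n. \tag{12}$$

Put $E_n=\kappa\|x_n-p\|^2+G\|b_{n-1}\|^2$ and $\Delta_n=\|h_n\|^2-\|s_n\|^2$. From $h_n=s_n+b_n$ we get

$$2\langle b_n,s_n\rangle=\Delta_n-\|b_n\|^2,\qquad\|r_n\|^2=K\|b_n\|^2+\kappa^2\|h_n\|^2+\kappa\Delta_n. \tag{13}$$

In Steps 1–4, $n$ is large.

*Step 1: positivity.* Let $\xi=(1-a_n)/\kappa$. By (9),
$$\|w_n-p+\xi r_n\|^2\ge\big(\|w_n-p\|-\sqrt{1-\delta}\,\xi\|r_n\|\big)^2+\delta\xi^2\|r_n\|^2\ge\delta\xi^2\|r_n\|^2 .$$
By (12), $w_n-p+\xi r_n=x_{n+1}-p-(1+\xi)b_n$ and $s_{n+1}=-\xi(r_n+b_n)$. Since $1+2\xi\le c$, we obtain
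$$\sqrt\delta\,\|s_{n+1}\|\le\|x_{n+1}-p\|+c\|b_n\| .$$
We have $c^2/G=(K+1)/K^2\le1/\kappa$. After a shift of the index, the Cauchy–Schwarz inequality gives

$$\|s_n\|^2\le\frac2{\kappa\delta}E_n. \tag{14}$$

Thus, for $0\le a\le\kappa^2\delta/100$,

$$\Gamma_n(a)\ge\Big(1-a-\frac{40a}{\kappa^2\delta}\Big)E_n\ge\frac12E_n. \tag{15}$$

This proves the first inequality in (11).

*Step 2: distances to $p$.* Write $a=a_n$ and
$$P_n=\kappa\big(\|x_{n+1}-p\|^2-\|x_n-p\|^2\big)+a\big(\|w_{n+1}-p\|^2-\|w_n-p\|^2\big).$$
Expanding the squares of $x_{n+1}-p$, $w_{n+1}-p$ and $u_n-p$ around $x_n-p$, we find
$$P_n=a\big[\|u_n-p\|^2-\|w_n-p\|^2-\kappa(K+1-a)\|h_n\|^2\big].$$
By (8),
$$\|u_n-p\|^2-\|w_n-p\|^2=\|r_n\|^2-2\langle r_n,w_n-p\rangle\le c'\|r_n\|^2 .$$
Using (13) and $c'\kappa=K+1-2\delta$, we arrive at

$$P_n\le a\big[c'K\|b_n\|^2+c'\kappa\Delta_n-\kappa(2\delta-a)\|h_n\|^2\big]. \tag{16}$$

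*Step 3: consecutive differences.* Since $u_n=Kw_{n+1}-\kappa x_n$, we have
$$u_n-u_{n-1}=Kb_n-\frac{\kappa}{\theta_{n-1}}s_n .$$
By (12) and (14), the norms of $b_{n-1}$, $s_n$, $h_{n-1}$ and $r_{n-1}$ are at most a fixed multiple of $\sqrt{E_n}$. The numbers $1/\theta_{n-1}-1/\theta_n$ are nonnegative and summable. Hence (10), at index $n-1$, gives

$$\Big\|b_n-\frac\kappa{K\theta_n}s_n\Big\|^2\le\|b_{n-1}\|^2+\eta_nE_n \tag{17}$$

with summable $\eta_n\ge0$. Expand the square, drop the term in $\|s_n\|^2$, use (13), and multiply by $(1-a)G$. As $(1-a)/\theta_n=a$, the result is

$$(1-a)G\big(\|b_n\|^2-\|b_{n-1}\|^2\big)\le acK\big(\Delta_n-\|b_n\|^2\big)+G\eta_nE_n. \tag{18}$$

*Step 4: descent.* By (12), $\Delta_n\le\|s_{n+1}\|^2-\|s_n\|^2+2a\|h_n\|^2$. Adding (16) and (18) therefore yields
$$\Gamma_{n+1}(a)-\Gamma_n(a)\le-a\Big[\frac{2\delta K}\kappa\|b_n\|^2+\big(2\kappa\delta-a(2M+\kappa)\big)\|h_n\|^2\Big]+G\eta_nE_n .$$
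Here $a(2M+\kappa)\le44a/\kappa\le\kappa\delta$. Together with (15), this gives
$$\Gamma_{n+1}(a_n)\le(1+2G\eta_n)\Gamma_n-\frac{\delta a_n}\kappa\omega_n^2 .$$
It remains to replace $a_n$ by $a_{n+1}$ on the left. By (14) and (15), for some constant $C$,
$$\Gamma_{n+1}-\Gamma_{n+1}(a_n)\le(a_n-a_{n+1})\big(G\|b_n\|^2+M\|s_{n+1}\|^2\big)\le C(a_n-a_{n+1})\Gamma_{n+1}(a_n).$$
The numbers $a_n-a_{n+1}$ are nonnegative and summable, so (11) follows.

In the situation of the last assertion, $a_n$ is constant, and (14) and (17) hold for $n\ge2$ with $\eta_n=0$. They also hold for $n=1$, because $s_1=0$ and $b_0=b_1$. $\square$

**Theorem 1.** *Let Assumption 1 hold, and let the sequences be generated by Algorithm 1.*

- *(i) The sequence $\{x_n\}$ is bounded and $\sum\|f_n\|^2/\theta_n<\infty$. In particular,*
$$\min_{n\le N}\operatorname{dist}(0,Fy_n)=o\big(\sqrt{\theta_N/N}\big).$$
- *(ii) If $S_\rho=F^{-1}(0)$ and $F$ is demiclosed at zero, then $\{x_n\}$ converges weakly to a solution of (1). Both conditions hold when $F$ is $\rho$-cohypomonotone, and so when $A$ is monotone. The second always holds in finite dimension.*
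- *(iii) Suppose that $\{\theta_n\}$ is bounded and that, for some $p\in S_\rho$ and $C>0$, $\|y-p\|\le C\|f\|$ whenever $f\in Fy$. Then $x_n\to p$ R-linearly. The condition on $F$ holds when $F$ is strongly monotone.*

**Proof.** (i) Fix $p\in S_\rho$. By Lemmas 6, 7 and 1, the sequence $\{\Gamma_n\}$ converges, $\{x_n\}$ is bounded, and $\sum a_n\omega_n^2<\infty$. Since $\|r_n\|^2\le2\omega_n^2$, $\lambda_n\ge\mu/L$ and $a_n\ge1/(2\theta_n)$, we get $\sum\|f_n\|^2/\theta_n<\infty$. The rate follows by summing over $N/2<n\le N$.

(ii) We have $\|x_{n+1}-x_n\|\le a_n\omega_n/\kappa$ and $\sum a_n=\infty$. Let $j=j(n)$ be given by Lemma 3. Then $b_j$ and $h_j$ tend to zero, and hence so do $s_j$, $s_{j+1}$, $r_j$, $f_j$ and, by (7), $d_j$. Thus each of $x_{j+1}$, $w_{j+1}$ and $y_j$ differs from $x_n$ by a vector tending to zero.

For each $p\in S_\rho$ it follows that
$$\Gamma_{j+1}=(\kappa+a_{j+1})\|x_n-p\|^2+o(1).$$
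Both $\{\Gamma_n\}$ and $\{a_n\}$ converge, so $\{\|x_n-p\|\}$ converges. If $x_{n_k}\rightharpoonup x$, then $y_{j(n_k)}\rightharpoonup x$ and $f_{j(n_k)}\to0$, so $0\in Fx$. Lemma 2 gives weak convergence. The sufficient conditions follow from Lemma 4 and from the norm closedness of the graph of $F$.

(iii) For large $n$, $\|w_n-p\|\le C\|f_n\|+\|d_n\|$, which is at most a fixed multiple of $\omega_n$. By (12), $\Gamma_{n+1}\le C'\omega_n^2$ for some constant $C'$. Since $\inf a_n>0$, (11) gives $(1+\gamma)\Gamma_{n+1}\le(1+\varepsilon_n')\Gamma_n$ for some $\gamma>0$ and all large $n$. The first inequality in (11) finishes the proof. $\square$

When the constants of the problem are known, the parameters can be fixed and the estimate becomes explicit.

> **Algorithm 2** FBF algorithm with a constant long reflection
>
> 1: Choose $\mu\in(0,1)$ and put $\lambda=\mu/L$. Take $\kappa$ and $\delta$ as in Theorem 2, $\theta\ge100/(\kappa^2\delta)$, and $w_1=x_1\in H$.
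>
> 2: For $n\ge1$, apply (2), (3) and (5) with $\lambda_n=\lambda$ and $\theta_n=\theta$.

**Theorem 2.** *Let $p\in S_\rho$, and assume one of the following.*

- *(a) $\rho L<1$, $\kappa=\mu+\mu^2$ and $\delta=1-\rho L$.*
- *(b) $F+\ell I$ is monotone, where $\ell\ge0$ and $\rho\ell<1$. The parameters are*
$$\kappa=\lambda\ell(1+\mu)^2+\tfrac12\mu^2(2+\mu)^2,\qquad\delta=1-\rho\kappa/\lambda,$$
*with $\mu$ so small that $\kappa\le2$ and $\delta>0$.*

*Then Algorithm 2 satisfies*

$$\sum_{n=1}^\infty\|f_n\|^2\le\frac{152(1+\theta)}{\kappa\delta\lambda^2}\|x_1-p\|^2, \tag{19}$$

*and conclusions (ii) and (iii) of Theorem 1 hold. In case (a), with $\mu$ fixed and $\theta=100/(\kappa^2\delta)$, the number of indices with $\|f_n\|>\varepsilon$ is*
$$O\left(\frac{L^2\|x_1-p\|^2}{(1-\rho L)^2\varepsilon^2}\right).$$

**Proof.** The choice in (b) is possible because $\kappa\to0$ and $\rho\kappa/\lambda\to\rho\ell$ as $\mu\to0$.

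We claim that $T_\lambda$ is $K$-Lipschitz continuous. In case (a) this is Lemma 5. In case (b), let $w,y,u,d,e,r$ be the differences of the corresponding quantities for two inputs of (2). Then
$$\|y\|\le(1+\mu)\|w\|,\qquad\|e\|\le\mu(2+\mu)\|w\|,\qquad\langle r,y\rangle\ge-\lambda\ell\|y\|^2 .$$
Therefore
$$\|u\|^2=\|w\|^2-2\langle r,y\rangle-\|d\|^2+\|e\|^2\le(1+2\kappa)\|w\|^2\le K^2\|w\|^2 .$$

In both cases, (10) thus holds with $\varepsilon_n=0$, and $\langle r_n,w_n-p\rangle\ge-\kappa\|w_n-p\|^2$. Inequality (7) with $m=\mu$ gives (8) for every $n$. Multiplying these two bounds, as in Lemma 6, gives (9).

The last assertion of Lemma 7 now yields
$$\sum_{n\ge1}\|r_n\|^2\le\frac{2\kappa(1+\theta)}\delta\Gamma_1 .$$
Since $s_1=0$, we have $b_1=-r_1/K$. Also $\|r_1\|\le(K+1)\|x_1-p\|$. Hence
$$\Gamma_1\le\Big(K+\frac{(K+1)^3}{\kappa^2}\Big)\|x_1-p\|^2\le\frac{76}{\kappa^2}\|x_1-p\|^2 .$$
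This proves (19) and the complexity bound. The proofs of Theorem 1(ii) and (iii) apply unchanged. $\square$

The next theorem shows that the restriction on $\rho$ and the long reflection are both needed. Part (i) adapts the classical shift example for the stagnation of Krylov methods [20].

**Theorem 3.**

- *(i) There is a $\rho$-cohypomonotone problem with $\rho=L=1$, $B=0$ and a unique solution that has the following property. If a method starts at $0$ and uses only linear combinations, values of $A$ and resolvents of $B$, then all its points have residual at least $1$, and they do not converge weakly to the solution.*
- *(ii) Let $\mu\in(0,1)$ and $3/4\le\rho<1$. There is a $\rho$-cohypomonotone problem in $\mathbb R^2$ with $L=1$ and a unique solution that has the following property. If (2)–(3), with $\lambda_n\equiv\mu$ and constants $\alpha>0$ and $\theta\ge0$, converges to the solution from all starting points, then*
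$$\theta\ge\frac\mu{32(1-\rho)} .$$

**Proof.** (i) Let $\{\mathbf e_i\}$ be the standard basis of $\ell^2(\mathbb Z)$, let $U\mathbf e_i=\mathbf e_{i+1}$, and put $Ax=U(x-\mathbf e_0)$. Since $U$ is an isometry, $A$ is $1$-Lipschitz continuous and $1$-cohypomonotone. Its only zero is $\mathbf e_0$.

The closed span $V$ of $\{\mathbf e_i:i\ge1\}$ is invariant under $A$ and under $J_\lambda^B=I$. Hence all generated points lie in $V$. But $\mathbf e_0\perp V$, and $\|Ax\|=\|x-\mathbf e_0\|\ge1$ on $V$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$. Take $Ax=-x$ and $Bx=i\tau x$, where $\tau>0$ and $\rho=1/(1+\tau^2)$. Then $\langle Fx,x\rangle=-\rho|Fx|^2$. From $r_n=(1+\mu)d_n=\mu(-1+i\tau)y_n$ we obtain $r_n=Rw_n$, where
$$\frac1R=-k-\frac{i\sqrt{\rho(1-\rho)}}\mu,\qquad k=\frac\rho\mu-\frac1{1+\mu}\ge\frac1{4\mu}.$$
The recurrence for $x_n$ has the characteristic polynomial

$$Q(\zeta)=(\zeta-1)(\zeta-\alpha\theta)+\alpha R\big((1+\theta)\zeta-\theta\big). \tag{20}$$

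Convergence from all starting points forces both roots $\zeta_1,\zeta_2$ into the open unit disc. Hence $\operatorname{Re}\frac1{1-\zeta_j}\ge\frac12$, and
$$1\le\operatorname{Re}\frac{Q'(1)}{Q(1)}=1+\theta-\frac{k(1-\alpha\theta)}\alpha .$$
This means that $\alpha\theta\ge k/(1+k)$.

Next let $\varphi_j=\arg(1-\zeta_j)$, so that $|1-\zeta_j|\le2\cos\varphi_j$. Since $(1-\zeta_1)(1-\zeta_2)=\alpha R$,
$$\alpha|R|\le4\cos\varphi_1\cos\varphi_2\le2\big(1+\cos(\varphi_1+\varphi_2)\big)=2(1-k|R|).$$
It follows that
$$\alpha\le2(|R|^{-1}-k)\le\frac{|R|^{-2}-k^2}k=\frac{\rho(1-\rho)}{\mu^2k}.$$
Combining the two bounds and using $1+k\le2/\mu$, we get
$$\theta\ge\frac{\mu^2k^2}{(1+k)\rho(1-\rho)}\ge\frac\mu{32(1-\rho)}.\qquad\square$$

In the example of part (ii), both adaptive rules produce $\lambda_n\equiv\mu$ from $\lambda_1=\mu$. So no constant relaxation lets the method of [2] cover the whole range $\rho L<1$. On monotone problems, however, that method converges under weaker conditions than those of [2].

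**Theorem 4.** *Let $A$ be monotone and $F^{-1}(0)\ne\emptyset$. Consider (2)–(4) with $\theta_n\equiv1$, $\mu\in(0,1)$ and any $\lambda_1>0$. If $\sum\alpha_n=\infty$ and*
$$0<\alpha_n\le\bar\alpha<\alpha_*(\mu):=\frac4{3-\mu^2+\sqrt{(1+\mu^2)(17+\mu^2)}},$$
*then $\{x_n\}$ converges weakly to a solution of (1). For each constant $\alpha_n\equiv\alpha\in(\alpha_*(\mu),1)$, the method has an unbounded run on a solvable monotone problem in $\mathbb R^2$.*

**Proof.** The number $\alpha_*(\mu)\in(\frac12,1)$ is the positive root of
$$(2\alpha-1)(1+\alpha)=\frac{1-\mu^2}{1+\mu^2}(1-\alpha)^2 .$$
We may assume $\bar\alpha\ge1/2$. Choose $\sigma\in(\mu,1)$ such that $\beta=(1-\sigma^2)/(1+\sigma^2)$ satisfies

$$(2\bar\alpha-1)(1+\bar\alpha)<\beta(1-\bar\alpha)^2. \tag{21}$$

The step sizes have a positive limit, so $\|e_n\|\le\sigma\|d_n\|$ for large $n$. Since $\langle d_n,e_n\rangle\ge0$, we then have
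$$\|d_n\|^2-\|e_n\|^2\ge\beta(\|d_n\|^2+\|e_n\|^2)\ge\beta\|r_n\|^2 .$$
By (6), $2\langle r_n,w_n-p\rangle\ge(1+\beta)\|r_n\|^2$ for every solution $p$ and all large $n$.

Following Attouch and Cabot [21], put $t_n=\sum_{k\ge n}\prod_{i=n}^k\alpha_i$. Then
$$t_n=\alpha_n(1+t_{n+1}),\qquad\alpha_n\le t_n\le\bar t:=\frac{\bar\alpha}{1-\bar\alpha}.$$
Let $q_n=s_n-r_n$ and $z_n=x_n+t_ns_n$. We have $s_{n+1}=x_{n+1}-x_n=\alpha_nq_n$, and hence $z_{n+1}=z_n-t_nr_n$. Using $z_n=w_n+(t_n-1)s_n$, we get, for large $n$,
$$\|z_{n+1}-p\|^2-\|z_n-p\|^2\le-t_n\big[\beta\|r_n\|^2+(t_n-1)(\|s_n\|^2-\|q_n\|^2)\big].$$

Set $\nu=\beta/\bar t$. Condition (21) reads $\beta>(\bar t-1)(2\bar t+1)$, so $\nu>\bar t-1$. Thus
$$\Phi_n:=\|z_n-p\|^2+t_n(1+\nu-t_n)\|s_n\|^2\ge0 .$$
The preceding inequality becomes
$$\Phi_{n+1}-\Phi_n\le-t_n\big[\beta\|r_n\|^2+\nu\|s_n\|^2-\chi_n\|q_n\|^2\big],$$
where
$$\chi_n=\alpha_n\Big(1+\frac{(2+\nu)t_{n+1}}{1+t_{n+1}}\Big)-1\le\chi:=\bar\alpha+(2+\nu)\bar\alpha^2-1 .$$
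By (21),
$$0\le\chi=(2\bar\alpha-1)(1+\bar\alpha)+\beta\bar\alpha(1-\bar\alpha)<\beta(1-\bar\alpha).$$
The Cauchy–Schwarz inequality gives $\beta(1-\bar\alpha)\|q_n\|^2\le\beta\|r_n\|^2+\nu\|s_n\|^2$. Hence, for some $\gamma>0$ and all large $n$,
$$\Phi_{n+1}\le\Phi_n-\gamma\alpha_n(\|r_n\|^2+\|s_n\|^2).$$

It follows that $\sum\alpha_n(\|r_n\|^2+\|s_n\|^2)<\infty$. Therefore $s_{n+1}=\alpha_nq_n\to0$, and $\{\|x_n-p\|\}$ converges. Apply Lemma 3 with the weights $\alpha_n$ and with $\|r_n\|+\|s_n\|$ in place of $\omega_n$. It gives indices with $y_{j(n)}-x_n\to0$ and $f_{j(n)}\to0$. Lemma 4 with $\rho=0$ and Lemma 2 yield weak convergence.

For the last assertion, take $H=\mathbb C$, $Ax=i\mu x$, $Bx=i(\tau-\mu)x$ with small $\tau>0$, and $\lambda_1=1$. Then $\lambda_n\equiv1$ and $r_n=Rw_n$, where
$$\frac1R=\frac1{1-i\mu}+\frac1{i\tau}.$$
Thus $\operatorname{Re}R=|R|^2/(1+\mu^2)$, and $R\to0$ as $\tau\to0$. Put $t=\alpha/(1-\alpha)$. For $\theta=1$, the simple root of (20) near $1$ is
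$$\zeta=1-tR+t^2(1-t)R^2+O(|R|^3).$$
Consequently,
$$|\zeta|^2=1+t|R|^2\Big((t-1)(2t+1)-\frac{1-\mu^2}{1+\mu^2}\Big)+O(|R|^3).$$
The expression in parentheses is positive for $\alpha>\alpha_*(\mu)$. So $x_n=\zeta^n$ is an unbounded run when $\tau$ is small. $\square$

**Remark 2.**

(a) Theorem 4 contains Theorem 1 of [2]. The relaxation parameters may now oscillate, tend to zero, or exceed $1/2$. The endpoint $\alpha=\alpha_*(\mu)$ is not treated.

(b) Theorem 1 keeps the cost per iteration and the self-adaptivity of [2], and it covers the range of $\rho$ that [13,14] reach with inner loops. Theorem 2(a) improves the bound of [13] by a factor $(1-\rho L)^{-1}$ and a logarithm. We do not claim that the exponent of $1-\rho L$ is optimal among all methods.

(c) Theorem 2(b) admits arbitrarily large values of $\rho L$. For example, adjoining an independent monotone block with a large Lipschitz constant increases $L$ but changes neither $\rho$ nor $\ell$.

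## 4. Conclusions

A longer reflection, coupled to the relaxation by (5), carries the symmetric FBF method from monotone inclusions to weak Minty inclusions with $\rho L<1$. The method remains a self-adaptive single loop. The residual estimates need only one weak Minty solution, and weak convergence holds in particular for cohypomonotone problems. Two questions are left open here: the best possible dependence of the complexity on $1-\rho L$, and whether the simpler rule (4) suffices in Theorem 1.
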